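\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Sharp lifetime bounds for dividend barriers under a time of ruin constraint: Log-convex claim tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hern\'andez and Junca showed that, in the Cram\'er-Lundberg model with exponential claims, a barrier strategy maximizes dividends under the constraint $\E[e^{-\delta\tau}]\le e^{-\delta T}$ on the time of ruin $\tau$. We determine how long a life this constraint guarantees to a barrier strategy when the claim tail is log-convex. If the safety loading is non-negative, then $\E[\tau]\ge\arcosh^2(e^{\delta T})/(2\delta)$ and $\PP(\tau\le T)\le\sqrt2\,e^{-\delta T/4}$. For a fixed loss ratio $\rho<1$ the guaranteed mean grows exponentially in $T$ at rate $(1-\rho)\delta$, while for $\rho>1$ it is only $T$. Optimal strategies for exponential claims show that neither the first bound nor the two exponents can be improved. For arbitrary claims and non-negative loading, barrier strategies satisfy the first bound asymptotically as $\delta T\to\infty$.
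\end{abstract}

\section{Introduction}

The Cram\'er-Lundberg model describes an insurer that collects premiums at a constant rate and pays claims given by a compound Poisson process. In de Finetti's problem \cite{dF} the insurer distributes its surplus so as to maximize the expected discounted dividends until ruin. For many claim distributions, although not for all \cite{AM}, it is optimal to pay whatever exceeds a fixed level. This is called a \emph{barrier strategy}.

That criterion gives no value to survival itself. Thonhauser and Albrecher \cite{TA} added a reward for the lifetime $\tau$ of the company, and Loeffen and Renaud \cite{LR} showed that barriers remain optimal for such objectives when the claim tail is log-convex. Hern\'andez and Junca \cite{HJ} replaced the reward by a constraint, equivalent to $\E[e^{-\delta\tau}]\le e^{-\delta T}$, where $\delta$ is the discount rate and $T$ is a prescribed horizon. For exponential claims they proved that there is no duality gap, and that a barrier is optimal whenever the constraint can be met strictly. This was extended to completely monotone L\'evy densities in \cite{HJM}, and the case of bounded dividend rates was solved in \cite{JMPY}.

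In \cite{HJ} the constraint is introduced as a tractable substitute for a direct requirement such as $\E[\tau]\ge K$. It is natural to ask how good a substitute it is. Jensen's inequality gives $\E[\tau]\ge T$. Markov's inequality gives $\PP(\tau\le t)\le e^{-\delta(T-t)}$, which says nothing at the horizon $t=T$. Exact formulas for the time of ruin under a barrier in a given model are well known \cite{AKP,P,MP}, but we know of no better guarantee that is uniform over models.

The purpose of this work is to find the best such guarantee. Let $\rho$ be the ratio of expected claims to premiums. Among barrier strategies that satisfy the constraint, in models with a log-convex claim tail, we show that the infimum of $\E[\tau]$ is
\[
T\quad\text{if }\rho>1,\qquad
\frac{\arcosh^2(e^{\delta T})}{2\delta}\sim\frac{\delta T^2}{2}\quad\text{if }\rho=1,\qquad
e^{(1-\rho+o(1))\delta T}\quad\text{if }\rho<1,
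\]
where the asymptotics are for $T\to\infty$. The middle expression is also the infimum over all $\rho<1$. The same values are obtained if we allow only the optimal strategies of \cite{HJ}, so they also measure how much lifetime that solution can promise.

The main tool is a comparison with Brownian motion. For log-convex tails and $\rho\le1$, we prove that $\arcosh(1/\E[e^{-q\tau}])/\sqrt q$ is non-increasing in $q$ under any barrier. This quantity is constant for the exit time of Brownian motion from a symmetric interval. It follows that $\operatorname{Var}(\tau)\ge\frac23\E[\tau]^2$, a statement in the spirit of the theorem of Aldous and Shepp \cite{AS} on least variable absorption times. The proof uses a nonlocal version of the first integral of $u''=2qu$, loosely analogous to the gradient bound of Modica \cite{Mo}.

Section \ref{problem} states the problem and the known facts that we use. Section \ref{lower} proves the lower bounds, including an asymptotic one for arbitrary claims. Section \ref{solution} constructs the extremal examples and gives the main theorem. Section \ref{numerics} contains numerical examples and a counterexample for optimal strategies without log-convexity. The last section lists what remains open.

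\section{Problem formulation}\label{problem}

The uncontrolled surplus is
\[
X_t=x_0+ct-\sum_{i=1}^{N_t}Y_i ,
\]
where $x_0\ge0$, $c>0$ and $N$ is a Poisson process of rate $\lambda>0$. The claims $Y_i$ are i.i.d., independent of $N$, with distribution $G$ on $(0,\infty)$ and finite mean. We write
\[
\pi(y):=\lambda(1-G(y)),\qquad \rho:=\frac{\lambda\E[Y_1]}{c}=\frac1c\int_0^\infty\pi(y)\,dy,\qquad \gamma:=1-\rho .
\]
The net profit condition is $\rho<1$. The claim tail is \emph{log-convex} if $\pi>0$ and $\log\pi$ is convex. Examples are exponential claims and their mixtures, Pareto (Lomax) claims, and Gamma or Weibull claims with shape at most one.

Let $\Theta$ be the set of adapted, non-negative, non-decreasing c\`adl\`ag dividend processes $D$ that do not cause ruin and stop at the time of ruin $\tau^D=\inf\{t:X_t-D_t<0\}$. Fix $\delta>0$ and $T>0$. The problem of \cite{HJ} is
\begin{equation}\label{P1}\tag{P1}
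\sup_{D\in\Theta}\ \E_{x_0}\Big[\int_0^{\tau^D}e^{-\delta t}dD_t\Big]
\quad\text{s.t.}\quad
\E_{x_0}\Big[\int_0^{\tau^D}e^{-\delta t}dt\Big]\ge\int_0^Te^{-\delta t}dt .
\end{equation}

Let $\bar X_t=\sup_{s\le t}X_s$. The barrier strategy at level $b\ge0$ is $D_t=(\bar X_t-b)^+$. We denote its surplus by $X^b$ and its time of ruin by $\tau^b$. The pair $(x_0,b)$ is \emph{feasible} if this strategy satisfies the constraint, that is, if
\begin{equation}\label{feas}
\E_{x_0}[e^{-\delta\tau^b}]\le e^{-\delta T}.
\end{equation}
Capital above $b$ is paid at once and does not affect $\tau^b$, so we always assume $x_0\le b$. The problem we solve is
\begin{equation}\label{Q}\tag{Q}
L_\rho(T):=\inf\ \E_{x_0}[\tau^b]\quad\text{s.t.}\quad (x_0,b)\text{ is feasible},
\end{equation}
where the infimum is over $x_0$, $b$ and all models $(c,\lambda,G)$ with loss ratio $\rho$ and log-convex tail.

\begin{remark}
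Jensen's inequality gives $L_\rho(T)\ge T$. Any improvement must use the form of the strategy. Indeed, suppose that nothing is paid before time $T$ and that the barrier $0$ is used afterwards. This satisfies the constraint for large $x_0$, and its mean time of ruin is at most $T+1/\lambda$.
\end{remark}

We shall use scale functions, see \cite{KKR}. A hat denotes a Laplace transform. Let $\psi(\theta)=\theta(c-\hat\pi(\theta))$ be the Laplace exponent of $X$. For $q\ge0$ let $\Phi(q)$ be the largest root of $\psi=q$. The function $W_q$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and satisfies $\hat W_q(\theta)=1/(\psi(\theta)-q)$ for $\theta>\Phi(q)$. Moreover $W_q(0)=1/c$ and $e^{-\Phi(q)x}W_q(x)$ is non-decreasing. Put $Z_q(x)=1+q\int_0^xW_q$. When $G$ is continuous, inverting the transform and differentiating shows that $W_q\in C^1[0,\infty)$ and
\begin{equation}\label{ren}
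cW_q(x)=Z_q(x)+\int_0^x\pi(x-z)W_q(z)\,dz,\qquad
cW_q'(x)=qW_q(x)+\int_{[0,x]}\pi(x-z)\,W_q(dz).
\end{equation}
Here $W_q(dz)$ has an atom $1/c$ at zero.

\begin{thm}[Known results]\label{known}\leavevmode
\begin{enumerate}[(i)]
\item \emph{(\cite{AKP}, \cite[Theorem 1]{P})} Let $G$ be continuous, $q\ge0$ and $0\le x\le b$. Then
\begin{equation}\label{LT}
\E_x[e^{-q\tau^b}]=Z_q(x)-qW_q(x)\frac{W_q(b)}{W_q'(b)} .
\end{equation}
The measure $\int_0^\infty e^{-qt}\PP_x(X^b_t\in dw,\,t<\tau^b)\,dt$ has an atom $W_q(x)/(cW_q'(b))$ at $b$, and on $[0,b)$ it has density $W_q(x)W_q'(b-w)/W_q'(b)-W_q(x-w)$.

\item \emph{(Wiener-Hopf factorization, \cite[Chapter 2]{KKR})} Let $\mathbf e$ be an independent exponential time of rate $\delta$ and write $\Phi=\Phi(\delta)$. Then $\bar X_{\mathbf e}-x_0$ is exponential with rate $\Phi$ and independent of $I:=\bar X_{\mathbf e}-X_{\mathbf e}$. The variable $I$ has the law of $x_0-\inf_{t\le\mathbf e}X_t$, and
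\begin{equation}\label{WH}
k(x):=\PP(I>x)=Z_\delta(x)-\frac\delta\Phi W_\delta(x),\quad
\E[e^{-\theta I}]=\frac{\delta(\theta-\Phi)}{\Phi(\psi(\theta)-\delta)},\quad
\E[I]=\frac1\Phi-\frac{c\gamma}{\delta}.
\end{equation}

\item \emph{(\cite[Theorem 1.2]{LR})} If the claim tail is log-convex, then $W_q'$ is log-convex.
\end{enumerate}
\end{thm}

\section{Lower bounds for \eqref{Q}}\label{lower}

We start with a log-convex tail. Fix $q>0$ and $0\le x_0\le b$, and define
\[
u(x):=\E_x[e^{-q\tau^b}],\qquad p:=u(x_0)\in(0,1).
\]
We work with two measures on $[0,b]$, given by
\[
\mu[0,x]:=1-u(x),\qquad
\nu(dw):=q\int_0^\infty e^{-qt}\PP_{x_0}(X_t^b\in dw,\ t<\tau^b)\,dt .
\]
Let $f$ be the density of $\mu$ on $(0,b]$ and $g$ the density of $\nu$ on $[0,b)$. Put $v(x):=p+\nu[0,x]$, so that $v(b)=1$. Lemma \ref{shape} shows that $f$ is non-negative and non-increasing, that $g$ is non-decreasing on $[0,x_0)$, starting from $0$, and that
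\begin{align}
\int_{[0,w]}\pi(w-z)\,\mu(dz)&=cf(w)+qu(w),&&0<w\le b,\label{back}\\
\int_{(z,b]}\pi(w-z)\,\nu(dw)&=cg(z)+qv(z),&&0\le z<x_0.\label{forw}
\end{align}
The next proposition is the central step. It links $u$ and $v$ by an inequality in which no parameter of the model appears.

\begin{prop}\label{key}
Let the claim tail be log-convex and $\rho\le1$. For $0<y<x_0$,
\begin{equation}\label{keyineq}
p-u(y)v(y)\ \ge\ \sqrt{\big(u(y)^2-p^2\big)\big(v(y)^2-p^2\big)} .
\end{equation}
\end{prop}

\begin{proof}
For measures $\xi$ on $[0,y]$ and $\zeta$ on $(y,b]$ write
\[
\langle\xi,\zeta\rangle:=\iint\pi(w-z)\,\xi(dz)\,\zeta(dw).
\]
Let $\mu_-$ and $\nu_+$ be the restrictions of $\mu$ to $[0,y]$ and of $\nu$ to $(y,b]$. Let $l_-$ and $l_+$ be Lebesgue measure on $[0,y]$ and on $(y,x_0)$. Put $s=f(y)$ and $t=g(y)$. The monotonicity of $f$ and $g$ gives
\begin{equation}\label{dom}
\mu_-\ge s\,l_-,\qquad \nu_+\ge t\,l_+ .
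\end{equation}

We first compute $\langle\mu_-,\nu_+\rangle$. Integrate \eqref{forw} against $\mu$ on $[0,y]$ and subtract the integral of \eqref{back} against $\nu$ on $(0,y]$. On the left only the pairs $z\le y<w$ remain. On the right the terms $cfg$ cancel. Since $\mu\{0\}=1-u(0)$, $g(0)=0$, $v(0)=p$ and $(uv)'=ug-fv$, we obtain
\begin{equation}\label{flux}
\langle\mu_-,\nu_+\rangle=qp\,(1-u(0))+q\int_0^y(fv-ug)=q\big(p-u(y)v(y)\big).
\end{equation}

Next we bound the two factors under the square root. Because $\rho\le1$,
\begin{equation}\label{half}
c\ge\frac12\int_0^x\pi(x-z)\,dz+\frac12\int_x^{x_0}\pi(w-x)\,dw,\qquad 0\le x\le x_0 .
\end{equation}
Multiply \eqref{back} by $f(w)$, integrate over $(y,x_0)$ and apply \eqref{half} to the term $cf(w)^2$. This gives
\begin{align*}
\frac q2\big(u(y)^2-p^2\big)\le{}&\int_y^{x_0}\Big[f(w)\int_{[0,y]}\pi(w-z)\,\mu(dz)-\frac{f(w)^2}2\int_0^y\pi(w-z)\,dz\Big]dw\\
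&-\frac12\iint_{y<z<w<x_0}\pi(w-z)\big(f(z)-f(w)\big)^2dz\,dw .
\end{align*}
Drop the last term. By \eqref{dom}, the bracket is a non-decreasing function of the number $f(w)$ on $[0,s]$, and $f(w)$ lies in that interval. Hence
\begin{equation}\label{en1}
\frac q2\big(u(y)^2-p^2\big)\le sE_1,\qquad E_1:=\big\langle\mu_--\tfrac s2l_-,\,l_+\big\rangle\ge0 .
\end{equation}
In the same way, multiply \eqref{forw} by $g(z)$, integrate over $(0,y)$ and use \eqref{half}:
\begin{align*}
\frac q2\big(v(y)^2-p^2\big)\le{}&\int_0^y\Big[g(z)\int_{(y,b]}\pi(w-z)\,\nu(dw)-\frac{g(z)^2}2\int_y^{x_0}\pi(w-z)\,dw\Big]dz\\
&-\frac12\iint_{0<z<w<y}\pi(w-z)\big(g(z)-g(w)\big)^2dz\,dw .
\end{align*}
Here $0\le g(z)\le t$, so \eqref{dom} yields
\begin{equation}\label{en2}
\frac q2\big(v(y)^2-p^2\big)\le tE_2,\qquad E_2:=\big\langle l_-,\,\nu_+-\tfrac t2l_+\big\rangle\ge0 .
\end{equation}

Finally, bilinearity and \eqref{dom} give
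\[
\langle\mu_-,\nu_+\rangle-tE_1-sE_2=\langle\mu_--s\,l_-,\ \nu_+-t\,l_+\rangle\ge0 .
\]
Thus $\langle\mu_-,\nu_+\rangle\ge tE_1+sE_2\ge2\sqrt{(sE_1)(tE_2)}$. Inserting \eqref{flux}, \eqref{en1} and \eqref{en2} proves \eqref{keyineq}.
\end{proof}

\begin{prop}\label{mono}
Let the claim tail be log-convex and $\rho\le1$. For all $0\le x_0\le b$, the function
\[
q\longmapsto\frac1{\sqrt q}\,\arcosh\frac1{\E_{x_0}[e^{-q\tau^b}]}
\]
is non-increasing on $(0,\infty)$.
\end{prop}

\begin{proof}
Define $A=A(q)>0$ by $p\cosh A=1$. For $0<y<x_0$ write $u(y)=p\cosh\xi$ and $v(y)=p\cosh\eta$ with $\xi,\eta\ge0$. After division by $p^2$, inequality \eqref{keyineq} reads $\cosh A\ge\cosh(\xi+\eta)$. Therefore $u(y)\le h(v(y))$, where
\[
h(p\cosh\eta):=p\cosh(A-\eta),\qquad 0\le\eta\le A .
\]
On $[x_0,b]$ we have $u\le p\le\min h$. Since $\nu$ has no atoms in $[0,x_0)$ and has total mass $1-p$,
\[
\int u\,d\nu\le\int_p^1h(r)\,dr=p^2\int_0^A\cosh(A-\eta)\sinh\eta\,d\eta=\frac{p^2}2A\sinh A .
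\]
On the other hand, the Markov property gives
\[
\int u\,d\nu=q\,\E_{x_0}\Big[\int_0^{\tau^b}e^{-qt}e^{-q(\tau^b-t)}dt\Big]
=-q\frac{dp}{dq}=qp^2A'(q)\sinh A .
\]
Hence $2qA'(q)\le A(q)$, which is the claim.
\end{proof}

Write $a_T:=\arcosh(e^{\delta T})$. Since $\cosh a<\min\{e^a,e^{a^2/2}\}$ for $a>0$, the number $a_T^2/(2\delta)$ exceeds both $T$ and $\delta T^2/2$.

\begin{thm}\label{zero}
Let the claim tail be log-convex, $\rho\le1$ and $(x_0,b)$ feasible. Then
\begin{enumerate}[(i)]
\item $\E_{x_0}[e^{-q\tau^b}]\le1/\cosh\big(a_T\sqrt{q/\delta}\big)$ for $0<q\le\delta$,
\item $\E_{x_0}[\tau^b]\ge a_T^2/(2\delta)$, and
\item $\PP_{x_0}(\tau^b\le T)\le\cosh(\delta T/2)^{-1/2}\le\sqrt2\,e^{-\delta T/4}$.
\end{enumerate}
\end{thm}

\begin{proof}
Feasibility means $A(\delta)\ge a_T$, so (i) follows from Proposition \ref{mono}. For (ii), insert (i) in $\E_{x_0}[\tau^b]\ge(1-\E_{x_0}[e^{-q\tau^b}])/q$ and let $q\downarrow0$. For (iii), Markov's inequality and (i) with $q=\delta/4$ give
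\[
\PP_{x_0}(\tau^b\le T)\le\frac{e^{\delta T/4}}{\cosh(a_T/2)}
=e^{\delta T/4}\sqrt{\frac2{1+e^{\delta T}}}=\cosh(\delta T/2)^{-1/2}.\qedhere
\]
\end{proof}

\begin{remark}
Comparing with the limit $q\downarrow0$ in Proposition \ref{mono} gives, under the same assumptions,
\[
\E_{x_0}[e^{-q\tau^b}]\ge1\big/\cosh\sqrt{2q\,\E_{x_0}[\tau^b]},\qquad q>0 .
\]
All moments of $\tau^b$ are finite, because any claim larger than $b$ causes ruin. Expanding to second order in $q$ yields $\operatorname{Var}(\tau^b)\ge\frac23\E_{x_0}[\tau^b]^2$.
\end{remark}

\begin{remark}
For $0<x_0\le b$, Proposition \ref{mono} and Theorem \ref{zero} extend to spectrally negative L\'evy processes with non-monotone paths, mean $d\ge0$, any Gaussian coefficient $\sigma$, and a L\'evy tail $\bar\Pi$ that is log-convex or zero. This includes the completely monotone models of \cite{HJM} with non-negative mean. To see it, take Cram\'er-Lundberg models with
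\[
\pi_n(y)=\bar\Pi(y+1/n)+\tfrac12\sigma^2n^2e^{-ny},\qquad c_n=d+\int_0^\infty\pi_n .
\]
Their tails are log-convex and their Laplace exponents converge to that of the given process. By the continuity theorem, their scale functions converge pointwise to $W_q$ on $(0,\infty)$. They are log-concave by \eqref{WW}, and $W_q$ is differentiable \cite{LR}, so their logarithmic derivatives converge too. Hence \eqref{LT}, which also holds for the L\'evy process, passes to the limit.
\end{remark}

A fixed positive loading turns the quadratic growth into exponential growth.

\begin{thm}\label{pos}
Let the claim tail be log-convex, $\rho<1$, $\delta T\ge\log2$ and $(x_0,b)$ feasible. Then
\[
\E_{x_0}[\tau^b]\ge\frac{(1-\rho)^3}{4\delta}\,e^{(1-\rho)\delta T}.
\]
\end{thm}

\begin{proof}
By Theorem \ref{known}(i) with $q=0$, the expected time spent at the barrier before ruin is $W_0(x_0)/(cW_0'(b))$. Thus
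\begin{equation}\label{atbar}
\E_{x_0}[\tau^b]\ge\frac1{c^2W_0'(b)} .
\end{equation}
We bound $W_0'$ in terms of the function $k$ of \eqref{WH}, which is log-convex by Lemma \ref{klc}. From $\psi(\Phi)=\delta$ we get $c\gamma\Phi\le\delta\le c\Phi$, and therefore
\[
k(0)=1-\frac\delta{c\Phi}\le\rho,\qquad \int_0^\infty\Phi k=1-\frac{c\gamma\Phi}\delta\le\rho .
\]
Lemma \ref{renewal}, applied to $\Phi k$, shows that $r:=\sum_{n\ge1}(\Phi k)^{*n}\le\Phi k^\gamma/\gamma$.

Let $U$ be the law of $I$. Since $\theta\hat k(\theta)=1-\E[e^{-\theta I}]$, \eqref{WH} gives
\[
\frac\theta{\psi(\theta)}=\frac\Phi\delta\,\frac{\E[e^{-\theta I}]}{1-\Phi\hat k(\theta)},
\qquad\text{that is,}\qquad W_0(dx)=\frac\Phi\delta\big(U(dx)+(U*r)(x)\,dx\big).
\]
Log-convexity gives $k(x-y)k(y)\le k(0)k(x)$, so
\[
\int_{[0,x]}k(x-y)^\gamma\,U(dy)
\le k(x)^\gamma\Big(1+k(0)^\gamma\int_0^x\frac{-k'(y)}{k(y)^\gamma}\,dy\Big)
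\le k(x)^\gamma\Big(1+\frac{k(0)}\rho\Big)\le2k(x)^\gamma .
\]
Hence $W_0'\le(\Phi/\delta)(-k'+2\Phi k^\gamma/\gamma)$ almost everywhere, and by continuity everywhere. With \eqref{atbar} and $c\Phi/\delta\le1/\gamma$ we obtain
\begin{equation}\label{almost}
\frac1{\delta\,\E_{x_0}[\tau^b]}\le\frac1{\gamma^2}\Big(\frac{-k'(b)}\Phi+\frac2\gamma k(b)^\gamma\Big).
\end{equation}

It remains to use the constraint. Take $q=\delta$ in the definition of $u$, so that $k(b)\le u(b)\le u(x_0)\le e^{-\delta T}\le\frac12$. Put $\ell=W_\delta(b)/W_\delta'(b)$. Formulas \eqref{LT} and \eqref{WH} give
\[
u(b)-k(b)=-\ell\,k'(b)=\big(Z_\delta(b)-k(b)\big)(1-\Phi\ell).
\]
As $Z_\delta\ge1$, it follows that $1-\Phi\ell\le u(b)\le\frac12$. Then $-k'(b)/\Phi\le u(b)/(\Phi\ell)\le2e^{-\delta T}$. So the right-hand side of \eqref{almost} is at most $4\gamma^{-3}e^{-\gamma\delta T}$.
\end{proof}

Without log-convexity we can still prove Theorem \ref{zero}(ii) to leading order. The proof uses a second moment argument of the kind introduced by Kingman \cite{K} for queues.

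\begin{thm}\label{general}
There is a universal function $\varepsilon$, with $\varepsilon(a)\to0$ as $a\to\infty$, such that for every claim distribution with $\rho\le1$ and every feasible $(x_0,b)$,
\[
\E_{x_0}[\tau^b]\ge\big(1-\varepsilon(\delta T)\big)\frac{\delta T^2}2 .
\]
\end{thm}

\begin{proof}
Let $a=\delta T>1$ and $u(x)=\E_x[e^{-\delta\tau^b}]$, a non-increasing function. Every $o(1)$ below depends only on $a$. Since $X^b=\min\{X,\,b-(\bar X-X)\}$, feasibility gives
\begin{equation}\label{union}
k(x)\le u(x)\le k(x)+u(b)\le k(x)+e^{-a},\qquad k(x_0)\le e^{-a}.
\end{equation}
Let $e_0=0$ and let $e_1<e_2<\dots$ be the points of an independent Poisson process of rate $\delta$. Put $J=\min\{n:e_n>\tau^b\}$, so that $\E[J]=1+\delta\,\E_{x_0}[\tau^b]$. We may assume this is finite. Given the history $\mathcal G_n$ up to $e_n$, on $\{J>n\}$ the probability that $J=n+1$ is $u(X^b_{e_n})$. If $x_0=0$ this is at most $e^{-a}$, so $\E[J]\ge e^a$ and we are done. Assume $x_0>0$.

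The strong Markov property gives $k(x+y)\ge k(x)k(y)$. Hence $k(tx_0)^{\lceil1/t\rceil}\le k(x_0)$, and so $k(tx_0)\le e^{-at/(1+t)}$ for $0<t\le1$. Consequently
\[
m:=\E[(I\wedge x_0)^2]\le2x_0^2\int_0^1te^{-at/(1+t)}dt=(2+o(1))\frac{x_0^2}{a^2}.
\]

Let $R_n=\bar X_{e_n}-X_{e_n}$. Then $R_0=0$ and $X^b_{e_n}\ge x_0-R_n$. By Theorem \ref{known}(ii), given $\mathcal G_n$ and $R_n=y$, the variable $R_{n+1}$ has the law of $S+I$. Here $S=(y-E)^+$, and $E$ is exponential with rate $\Phi$ and independent of $I$. Integration by parts gives $\E[S^2]+(2/\Phi)\E[S]=y^2$. Also $\E[I]\le1/\Phi$ because $\rho\le1$. Therefore
\begin{equation}\label{drift}
\E[(R_{n+1}\wedge x_0)^2\mid\mathcal G_n]\le R_n^2+m .
\end{equation}

Put $\eta=a^{-1/2}$ and $M=\min\{n:R_n>(1-\eta)x_0\}$. Optional stopping in \eqref{drift} at $J\wedge M$ yields
\[
\PP(M\le J)\le\frac{m\,\E[J]}{(1-\eta)^2x_0^2}\le\frac{2+o(1)}{a^2}\,\E[J].
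\]
For $n<J\wedge M$ we have $X^b_{e_n}\ge\eta x_0$, so \eqref{union} yields
\[
\PP(J\le M)\le\big(k(\eta x_0)+e^{-a}\big)\E[J]\le2e^{-\sqrt a/2}\,\E[J].
\]
The two probabilities add up to at least one. Hence $\E[J]\ge(1-o(1))a^2/2$, as required.
\end{proof}

\section{Solution of \eqref{Q}}\label{solution}

We now match the lower bounds with optimal strategies of \eqref{P1}. Let the claims be exponential with rate $\alpha$. For $q>0$ let $r_1>0>r_2>-\alpha$ be the roots of
\begin{equation}\label{poly}
cr^2+(\alpha c-\lambda-q)r-\alpha q=0 .
\end{equation}
As in \cite{HJ}, put $\bar\Lambda=(\lambda+\delta)^2/(\alpha\lambda)-c$.

\begin{prop}\label{expo}
For exponential claims,
\begin{align}
\frac1{\E_b[e^{-q\tau^b}]}&=F_q(b):=\frac\alpha{r_1-r_2}\Big(\frac{r_1e^{-r_2b}}{\alpha+r_2}-\frac{r_2e^{-r_1b}}{\alpha+r_1}\Big),\label{F}\\
\E_b[\tau^b]&=\frac1\lambda\Big(1+\alpha b+\frac{e^{\gamma\alpha b}-1-\gamma\alpha b}{\gamma^2}\Big),\label{mean}
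\end{align}
where the last fraction is $(\alpha b)^2/2$ if $\gamma=0$. If $\bar\Lambda\ge0$ and $e^{\delta T}>1+\delta/\lambda$, there is a unique $b>0$ with $F_\delta(b)=e^{\delta T}$, and this barrier solves \eqref{P1} for $x_0=b$.
\end{prop}

\begin{proof}
Formula \eqref{F} is a rearrangement of the discounted lifetime $\varPsi_b(b)$ computed in \cite[Section 4]{HJ}, with $q$ in place of $\delta$. By Theorem \ref{known}(i), $\E_b[\tau^b]=W_0(b)^2/W_0'(b)-\int_0^bW_0$. Substituting $cW_0(x)=1+\rho\int_0^{\alpha x}e^{-\gamma t}dt$ gives \eqref{mean}.

The function $F_\delta$ increases strictly from $1+\delta/\lambda$ to infinity, so $b$ exists and is unique. By \cite[Proposition 3.2]{HJ}, when $\bar\Lambda\ge0$ every barrier $b>0$ maximizes
\begin{equation}\label{lag}
\E_{x_0}\Big[\int_0^{\tau^D}e^{-\delta t}dD_t+\Lambda\int_0^{\tau^D}e^{-\delta t}dt\Big]
\end{equation}
over $\Theta$ for some $\Lambda\ge0$. A maximizer of \eqref{lag} that satisfies the constraint with equality solves \eqref{P1}.
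\end{proof}

We can now state the main theorem.

\begin{thm}\label{main}
Fix $\delta>0$. The value of \eqref{Q}, taken over feasible barriers and log-convex claim tails, satisfies
\begin{enumerate}[(i)]
\item $L_\rho(T)=T$ for every $\rho>1$ and $T>0$,
\item $\displaystyle L_1(T)=\inf_{\rho<1}L_\rho(T)=\frac{\arcosh^2(e^{\delta T})}{2\delta}$ for every $T>0$, and
\item $\displaystyle\lim_{T\to\infty}\frac{\log L_\rho(T)}T=(1-\rho)\delta$ for every $0<\rho<1$.
\end{enumerate}
These statements remain true if \eqref{Q} is restricted to exponential claims and to barriers that solve \eqref{P1}. Within that class and with $\rho<1$, the bound of Theorem \ref{zero}(i) is best possible for all $T>0$ and $0<q\le\delta$, and the constant $1/4$ in the exponent of Theorem \ref{zero}(iii) cannot be increased.
\end{thm}

\begin{proof}
The lower bounds are Jensen's inequality, Theorem \ref{zero} and Theorem \ref{pos}. For the upper bounds we take $x_0=b$, with $b$ as in Proposition \ref{expo}.
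\begin{enumerate}[(i)]
\item \underline{$\rho>1$}: Let $c=1$, $\alpha=n$ and $\lambda=\rho n$. Then $\bar\Lambda>\rho-1>0$, and Proposition \ref{expo} gives a barrier $b_n$ for large $n$. For $q=\delta$ we have $r_1\to\infty$ and $r_2\to-\delta/(\rho-1)$, so $F_\delta(b)\to e^{\delta b/(\rho-1)}$. By monotonicity $b_n\to(\rho-1)T$. Now \eqref{mean} gives $\E_{b_n}[\tau^{b_n}]\to T$.

\item \underline{$\rho=1$ and $\rho\uparrow1$}: Let
\[
\alpha=n,\qquad\lambda=\frac{n^2}2,\qquad c=\frac n2+\frac\beta n,\qquad\beta\in\{0,\delta\}.
\]
Then $\gamma=\beta/(\lambda+\beta)$, so $\rho=1$ for $\beta=0$ and $\rho<1$ for $\beta=\delta$. In both cases $\bar\Lambda>(2\delta-\beta)/n>0$. The roots of \eqref{poly} tend to $\pm\sqrt{2q}$, so $F_q(b)\to\cosh(b\sqrt{2q})$ locally uniformly in $b$. Hence $b_n\to b_\infty:=a_T/\sqrt{2\delta}$. Since $\gamma\alpha\to0$, formulas \eqref{F} and \eqref{mean} give
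\[
\E_{b_n}[\tau^{b_n}]\to b_\infty^2=\frac{a_T^2}{2\delta},\qquad
\E_{b_n}[e^{-q\tau^{b_n}}]\to\frac1{\cosh(a_T\sqrt{q/\delta})}\quad\text{for all }q>0 .
\]
This proves (ii) and the sharpness of Theorem \ref{zero}(i). It also shows that $\tau^{b_n}$ converges in law to the exit time of a standard Brownian motion $B$ from $[-b_\infty,b_\infty]$, whose law is continuous. Therefore
\[
\lim_n\PP_{b_n}(\tau^{b_n}\le T)\ge\PP\big(|B_1|\ge a_T/\sqrt{2\delta T}\big).
\]
As $T\to\infty$ we have $a_T\sim\delta T$, so the right-hand side is $e^{-(1+o(1))\delta T/4}$.

\item \underline{$\rho<1$}: Let $\alpha=1$ and $c=\lambda/\rho$, with $\lambda$ so small that $\bar\Lambda>0$. Keep $\lambda$ fixed, take $q=\delta$ and let $T\to\infty$. By \eqref{F} we have $b\sim\delta T/|r_2|$, and by \eqref{mean}
\[
\frac{\log\E_b[\tau^b]}T\to\frac{(1-\rho)\delta}{|r_2|}.
\]
Evaluating the polynomial in \eqref{poly} at $-1$ gives $(1+r_1)(1+r_2)=\rho$. Also $r_1=\Phi\ge\delta/c$. So $r_2\to-1$ as $\lambda\downarrow0$, which completes the proof.\qedhere
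\end{enumerate}
\end{proof}

\section{Numerical examples}\label{numerics}

We first take the parameters used in \cite{HJ}: $\lambda=1$, $c=1.3$, $\alpha=1$ and $\delta=0.1$. The table shows the solution $b$ of $F_\delta(b)=e^{\delta T}$, the mean time of ruin \eqref{mean} from $x_0=b$, and the bounds of Theorem \ref{zero}. The last two columns hold for every feasible barrier in every model with log-convex tail and $\rho\le1$. The first column is what Jensen's inequality guarantees for the mean.

\begin{center}
\begin{tabular}{ccccc}
\hline
$T$ & $b$ & $\E_b[\tau^b]$ & Lower bound on the mean & Upper bound on $\PP(\tau^b\le T)$\\
\hline
10 & 4.01 & 16.3 & 13.7 & 0.95\\
20 & 6.95 & 52.4 & 36.1 & 0.81\\
50 & 15.22 & 561 & 162 & 0.41\\
100 & 28.93 & $1.48\times10^4$ & 571 & 0.12\\
\hline
\end{tabular}
\end{center}

The second example shows that, without an assumption on the claims, a solution of \eqref{P1} can violate the bound of Theorem \ref{zero}(ii). Let all claims have size $1$, so that $G$ has an atom, and take $\lambda=\delta=1$, $c=2$, $x_0=1$ and $T=\log4$. Here $\rho=\frac12$. Consider the strategy $D_t=2t$, which pays out all premiums and is not a barrier strategy. Ruin occurs at the second claim, so $\E[e^{-\tau^D}]=\frac14$ and the constraint holds with equality.

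To see that $D$ is optimal, take $\Lambda=2$ and $w(x)=(x+2)\mathbf 1_{\{x\ge0\}}$. On $[0,\infty)$ we have $w'=1$ and
\[
\Lambda+cw'(x)+\lambda w(x-1)-(\lambda+\delta)w(x)=
\begin{cases}-2x&\text{if }0\le x<1,\\1-x&\text{if }x\ge1.\end{cases}
\]
This is never positive, so Dynkin's formula bounds \eqref{lag} by $w(1)=3$ for every strategy. The strategy $D$ attains $(2+2)\cdot\frac34=3$, and hence solves \eqref{P1}. However,
\[
\E[\tau^D]=2<2.12<\tfrac12\arcosh^2(4).
\]

\section{Conclusions and future work}

For barrier strategies and log-convex claim tails, the mean lifetime guaranteed by the constraint of \cite{HJ} is linear, quadratic or exponential in $T$, according as the loading is negative, zero or positive. This gives a rule for choosing $T$. Under these assumptions and with non-negative loading,
\[
T=\frac1\delta\log\cosh\sqrt{2\delta K}
\]
ensures $\E_{x_0}[\tau^b]\ge K$ for every feasible barrier. No smaller $T$ does so in all such models, even for optimal barriers and exponential claims. The rule meets the direct requirement on the mean, but we do not claim that it maximizes dividends under that requirement.

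Two questions remain. We do not know whether Proposition \ref{mono} holds for every claim distribution with $\rho\le1$; Theorem \ref{general} gives only its consequence for the mean, to leading order. We also do not know whether Theorem \ref{general} extends to solutions of \eqref{P1} that are not barrier strategies.

\appendix
\section{Auxiliary Lemmas}

\begin{lemma}\label{shape}
Let the claim tail be log-convex and $q>0$. In the notation of Section \ref{lower}, $f$ is non-negative and non-increasing. If $x_0>0$, then $g(0)=0$ and $g$ is non-decreasing on $[0,x_0)$. Moreover, \eqref{back} and \eqref{forw} hold.
\end{lemma}

\begin{proof}
Drop the index $q$ and put $\ell=W(b)/W'(b)$ and $\ell_0=W(x_0)/W'(b)$. By Theorem \ref{known}(i), $\mu(dz)=q\ell\,W(dz)-qW(z)\,dz$ and
\[
f(x)=q\big(\ell W'(x)-W(x)\big),\qquad g(z)=q\big(\ell_0W'(b-z)-W(x_0-z)\big).
\]
In particular $f(b)=0$ and $g(0)=0$. Integrating $g$ and using $p=Z(x_0)-q\ell_0W(b)$ gives $v(z)=Z(x_0-z)-q\ell_0W(b-z)$ for $z<x_0$. By \eqref{ren}, the left-hand sides of \eqref{back} and \eqref{forw} are, respectively,
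\begin{gather*}
q\ell\big(cW'(w)-qW(w)\big)-q\big(cW(w)-Z(w)\big)=cf(w)+qu(w),\\
q\ell_0\big(cW'(b-z)-qW(b-z)\big)-q\big(cW(x_0-z)-Z(x_0-z)\big)=cg(z)+qv(z).
\end{gather*}

By Theorem \ref{known}(iii), $W'$ is locally Lipschitz on $(0,\infty)$ and $W''/W'$ is non-decreasing. This ratio cannot exceed $\Phi(q)$, because $\hat W(\theta)$ is finite for all $\theta>\Phi(q)$. Together with $\Phi(q)W\le W'$ this gives
\begin{equation}\label{WW}
W(x)W''(y)\le W'(x)W'(y)\qquad\text{for all }x\ge0\text{ and almost all }y>0 .
\end{equation}
Taking $x=b$ shows that $f'\le0$, and so $f\ge f(b)=0$. Taking $x=x_0$ shows that, for almost all $z\in(0,x_0)$,
\[
\frac{W'(b)}q\,g'(z)\ge W'(x_0-z)W'(b)-W'(x_0)W'(b-z)\ge0 .
\]
The last inequality holds because $W'(x)/W'(x-z)$ is non-decreasing in $x$, by log-convexity.
\end{proof}

\begin{lemma}\label{klc}
If the claim tail is log-convex, then so is the function $k$ in \eqref{WH}.
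\end{lemma}

\begin{proof}
Put $j(x)=(\lambda/c)\int_x^\infty e^{-\Phi(y-x)}G(dy)$. Subtracting $\psi(\Phi)=\delta$ from $\psi(\theta)$ gives $\psi(\theta)-\delta=c(\theta-\Phi)(1-\hat j(\theta))$. By \eqref{WH}, $I$ is therefore compound geometric, with summands whose density is proportional to $j$. Their tail is proportional to
\[
\int_x^\infty j=\frac1c\int_0^\infty e^{-\Phi y}\pi(x+y)\,dy,
\]
which is log-convex as a mixture of log-convex functions. Shanthikumar \cite{S} proved that a sum of i.i.d.\ variables with log-convex tail, with an independent geometric number of terms on $\{1,2,\dots\}$, again has a log-convex tail. The function $k/k(0)$ is the tail of such a sum.
\end{proof}

The last lemma resembles Willmot's extensions of Lundberg's inequality \cite{W}, but it bounds a renewal density rather than a tail.

\begin{lemma}\label{renewal}
Let $0<\rho<1$ and $\gamma=1-\rho$. Let $\kappa$ be positive, continuous, non-increasing and log-convex on $[0,\infty)$, with $\int_0^\infty\kappa\le\rho$. Then $\sum_{n\ge1}\kappa^{*n}\le H:=\kappa(0)^\rho\kappa^\gamma/\gamma$.
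\end{lemma}

\begin{proof}
Fix $x>0$ and put $C(y)=\int_0^y\kappa$ and $\epsilon=\kappa(x)/\kappa(0)$. For $0\le y<x$ and $0\le z\le x-y$, log-convexity gives $\kappa(x-y)\kappa(y+z)\le\kappa(x)\kappa(z)$. Integrating in $z$, and also using monotonicity, we get
\[
\frac{\kappa(x-y)}{\kappa(x)}\le\min\Big\{\frac{C(x)}{C(x)-C(y)},\ \frac1\epsilon\Big\}.
\]
The substitution $t=1-C(y)/C(x)$ now yields
\[
(\kappa*H)(x)\le H(x)\,C(x)\int_0^1\max\{t,\epsilon\}^{-\gamma}dt
\le H(x)(1-\gamma\epsilon^\rho)=H(x)-\kappa(x).
\]
So $\kappa+\kappa*H\le H$, and by induction every partial sum of the series is at most $H$.
\end{proof}

\end{document}
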